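# Nearly Optimal Acceleration of Scaled Gradient Projection with Scalings Arbitrarily Close to the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaled gradient projection method updates its iterate using only the current gradient, a steplength and a positive definite scaling matrix. We ask how fast such a method can be when the last two are chosen well. Consider a convex objective whose gradient has a known Lipschitz constant, an arbitrary closed convex feasible set, a prescribed number $k$ of iterations and any fixed $\delta\in(0,1/2]$. We give a deterministic rule whose scalings differ from the identity by a matrix of rank at most two and norm at most $\delta$, and whose last iterate has objective error $k^{-2+o(1)}$, uniformly in the dimension. Without constraints the error is $O(C^{\log^*k}/k^2)$. By comparison, the best exponent for the identity scaling with predetermined steplengths is $1.2716\ldots$. The same rates hold with diagonal scalings having entries in $[1-\delta,1+\delta]$, after a fixed linear overparametrization that is independent of the problem. The method uses no line search, and its steplengths are not confined to a fixed interval. Diagonal scalings in the original coordinates are not covered.

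**AMS classification scheme numbers:** 65K05, 90C25, 90C60

**Keywords:** gradient projection methods, variable metric, acceleration without extrapolation, worst-case complexity, image deblurring.

## 1. Introduction

To restore an image from blurred and noisy data, one commonly minimizes a convex data-fidelity function over the nonnegative images, possibly with a prescribed total flux or a penalty term. These problems have the form

$$\min_{x\in\mathbb R^N}\ F(x)=f(x)+\psi(x). \tag{1}$$

Here $\psi$ is proper, closed and convex, with domain $\Omega$, and $f$ is differentiable near $\Omega$. We assume throughout that, for a known $\Lambda>0$,

$$0\le f(p)-f(x)-\nabla f(x)^T(p-x)\le \tfrac{\Lambda}{2}\|p-x\|^2,\qquad x,p\in\Omega. \tag{2}$$

The scaled gradient projection (SGP) method of Bonettini, Zanella and Zanni [1] is built on the step

$$x^{(i+1)}=\arg\min_{p}\Big\{\nabla f(x^{(i)})^T(p-x^{(i)})+\psi(p)+\tfrac{1}{2\alpha_i}\|p-x^{(i)}\|^2_{D_i^{-1}}\Big\}, \tag{3}$$

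where $\|p\|_B^2=p^TBp$. In [1], $\psi$ is the indicator function of $\Omega$, so (3) is a scaled projection of $x^{(i)}-\alpha_iD_i\nabla f(x^{(i)})$, and a line search follows. The scaling may be any member of the set $\mathcal D_L$ of symmetric positive definite matrices with eigenvalues in $[1/L,L]$, for a threshold $L>1$.

The experiments in [1] show that well-chosen $\alpha_i$ and $D_i$ make SGP about as fast as an extrapolated version of the expectation maximization method. The convergence theory does not reflect this. The rate proved for SGP is $O(1/k)$ [2]. The rate $O(1/k^2)$, which is optimal for first-order methods in high dimension [3], is obtained by moving to extrapolated points, with or without scaling [4, 5, 6]. This raises the question of how much acceleration the choice of $\alpha_i$ and $D_i\in\mathcal D_L$ can provide by itself.

The case $D_i=I$ has been studied intensively. Silver steplength schedules attain the exponent $\log_2(1+\sqrt2)\approx1.2716$ [7], also in the presence of constraints [8]. After a first lower bound in [9], this exponent was shown to be optimal for predetermined steplengths; see [10] and the account given there. Adaptive steplengths have recently reached the exponent $51/40=1.275$ without constraints [11]. Methods that learn a scaling [12, 13] compete with the best fixed preconditioner, which does not improve the worst-case exponent. To our knowledge, no exponent above $51/40$ has been published for (3) under (2) with scalings in a fixed set $\mathcal D_L$.

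We show that the exponent is $2$ for every $L>1$. Given $k\ge2$ and $\delta\in(0,1/2]$, we construct steplengths and scalings with $\|D_i-I\|\le\delta$ and $\operatorname{rank}(D_i-I)\le2$ such that, for all $u\in\Omega$,

$$F(x^{(k)})-F(u)\le\frac{\Lambda\|x^{(0)}-u\|^2}{\delta^{8}k^2}\,\vartheta(k),\qquad 
\vartheta(k)=\begin{cases}e^{C\sqrt{\log k}}&\text{in general},\\ C^{\log^*k}&\text{if }\psi=0.\end{cases} \tag{4}$$

Here $C$ is an absolute constant, and $\log^*k$ is the number of applications of $\log_2$ needed to bring $k$ to at most $1$. When $\psi=0$, every step is within an angle $\arcsin\delta$ of steepest descent. An arbitrarily narrow cone around the negative gradient is thus enough for almost the full acceleration. The exponent remains $2$ even if $\delta=k^{-o(1)}$.

The rule has memory, as adaptive steplength rules do. It stores auxiliary vectors that obey Nesterov's recursion, but these affect the iterate only through $\alpha_i$ and $D_i$. Gradients are evaluated at the iterates and nowhere else. We do not use the line search of [1], and the objective values need not decrease monotonically.

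The construction has two ingredients. First, a slight scaling lets the iterate pursue a target point, and a pursuit that fails yields an inequality that pays for the remaining distance. Second, accurate pursuit may be slow near the boundary of $\Omega$. We therefore nest accelerated schemes, so that long distances are always covered at low accuracy.

Several tools are borrowed. The outer recursion is that of Nesterov [4] and Güler [14], and our relative error conditions are in the spirit of Monteiro and Svaiter [15]. Nested acceleration appears in Catalyst [16] and gradient sliding [17], and low-rank perturbations of a simple metric in [18].

Section 2 presents the method and proves (4). Section 3 applies it to deblurring and obtains the version with diagonal scalings. Section 4 contains our conclusions.

## 2. The algorithm and its convergence rate

Dividing $F$ by $\Lambda$ only rescales the steplengths, so we assume $\Lambda=1$ in this section. The symbol $x$ denotes the current iterate, and $g=\nabla f(x)$.

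### 2.1. Definitions and basic properties

For $\alpha>0$ and $w\in\mathbb R^N$ put

$$T_\alpha(w)=\arg\min_p\Big\{g^Tp+\psi(p)+\tfrac1{2\alpha}\|p-w\|^2\Big\},\qquad s(\alpha)=\|T_\alpha(x)-x\|.$$

Thus $T_\alpha(x)$ is the step (3) with the identity scaling. For $v\in\Omega$, we write $G\in\partial_\eta F(v)$ if

$$F(v)-F(u)\le\eta+G^T(v-u)\qquad\text{for all }u\in\Omega.$$

**Lemma 2.1** *Let $e\in\mathbb R^N$, $p=T_\alpha(x+e)$, $h=p-x-e$ and $d=T_\alpha(x)-x$. Then:*

1. *$\|p-x-d\|\le\|e\|$ and $\|h-d\|\le\|e\|$;*
2. *$s(2\alpha)\le2s(\alpha)$, and $s(\alpha)\to0$ as $\alpha\downarrow0$;*
3. *$-h/\alpha\in\partial_\eta F(p)$ with $\eta=\frac12\|p-x\|^2$;*
4. *$F(T_1(x))\le F(u)+\frac12\|x-u\|^2$ for all $u\in\Omega$.*

*Proof.* The map $T_\alpha$ is a proximal operator, so both $T_\alpha$ and $T_\alpha-I$ are nonexpansive. This is part 1. The point $p$ is characterized by

$$-h/\alpha-g\in\partial\psi(p). \tag{5}$$

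Let $d'=T_{2\alpha}(x)-x$. Monotonicity of $\partial\psi$ gives $(2d-d')^T(d-d')\le0$. By the Cauchy–Schwarz inequality, $(2\|d\|-\|d'\|)(\|d\|-\|d'\|)\le0$, so $\|d'\|\le2\|d\|$. Comparing $T_\alpha(x)$ with $x$ in the minimization, and using an affine minorant of $\psi$, gives $s(\alpha)^2\le\alpha(c_1+c_2s(\alpha))$ with $c_1,c_2$ independent of $\alpha$. This proves part 2.

By (2), $f(p)-f(u)\le g^T(p-u)+\frac12\|p-x\|^2$. Adding the subgradient inequality from (5) proves part 3. For $e=0$ and $\alpha=1$, part 3 reads $F(p)-F(u)\le\frac12\|x-u\|^2-\frac12\|p-u\|^2$, which gives part 4. $\square$

The analysis uses only the following property of the admissible scalings.

**Definition 2.1** A set $\mathcal S$ of scalings containing $I$ has *steering constant* $\sigma\in(0,1]$ if the following holds. For every $x\in\Omega$, every $\alpha$ with $s(\alpha)>0$ and every unit vector $\nu$, some step (3) with steplength $\alpha$ and scaling in $\mathcal S$ has the form

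$$p=T_\alpha(x+e),\qquad \|e\|\le s(\alpha),\qquad \nu^Te\ge\sigma s(\alpha).$$

We call $p$ the *step steered towards $\nu$*.

The step (3) with scaling $D$ is characterized by $-D^{-1}(p-x)/\alpha-g\in\partial\psi(p)$. Comparing this with (5), we obtain:

$$\text{if } D=I+E,\ \ h=p-x-e\ \text{ and }\ Eh=e,\ \text{ then $p$ is the step (3)}\iff p=T_\alpha(x+e). \tag{6}$$

**Lemma 2.2** *For $0<\delta\le1/2$, the set $\mathcal R_\delta=\{I+E:\ E=E^T,\ \operatorname{rank}E\le2,\ \|E\|\le\delta\}$ has steering constant $\delta/2$.*

*Proof.* Take $e=\frac\delta2s(\alpha)\nu$ and $p=T_\alpha(x+e)$. Lemma 2.1 gives $\|h\|\ge s(\alpha)/2$, so $\|e\|/\|h\|\le\delta$. On the span of $h$ and $\nu$ there is a symmetric isometry taking $h/\|h\|$ to $\nu$. Extend it by zero and multiply it by $\|e\|/\|h\|$. The resulting matrix $E$ satisfies $Eh=e$, and (6) applies. $\square$

We record progress by inequalities of the following type.

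**Definition 2.2** A pair $(v,z)\in\Omega\times\mathbb R^N$ is a *certificate* with centre $y\in\mathbb R^N$, weight $a\ge0$ and defect $\gamma\in\mathbb R$ if

$$a\big(F(v)-F(u)\big)+\tfrac12\|z-u\|^2\le\tfrac12\|y-u\|^2+\gamma\qquad\text{for all }u\in\Omega.$$

A defect may always be replaced by a larger number.

**Lemma 2.3** *The following statements concern certificates with a common centre $y$.*

1. *If $G\in\partial_\eta F(v)$ and $a\ge0$, then $(v,y-aG)$ is a certificate with weight $a$ and defect $a\eta-aG^T(y-v)+\frac12a^2\|G\|^2$.*
2. *If $(v,z)$ has weight $a$ and defect $\gamma$, then its **half** $(v,\frac12(y+z))$ has weight $a/2$ and defect $\frac12\gamma-\frac18\|z-y\|^2$.*
3. *Let $(v_i,z_i)$, $1\le i\le n$, have weights $a_i$ and defects $\gamma_i$. Suppose $\sum a_i\ge n\omega>0$, and put $\mu=\omega/\sum a_i$. Their **merge***
$$\Big(\frac{\sum a_iv_i}{\sum a_i},\ \ y+\mu\sum(z_i-y)\Big)$$
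*has weight $\omega$ and defect $\mu\sum\gamma_i$.*

*Proof.* Part 1 follows by expanding $\|y-aG-u\|^2$, and part 2 by the parallelogram identity. For part 3, multiply each defining inequality by $\mu$, add them, and use convexity of $F$ and of $\|\cdot-u\|^2$. The remaining coefficient $1-n\mu\ge0$ is assigned to $y$. $\square$

### 2.2. The method

Fix a set $\mathcal S$ with steering constant $\sigma$. The instruction *move to $p$* means that $p$ becomes the next iterate. Every move is a step (3) with scaling in $\mathcal S$, and nothing else changes $x$.

The first procedure drives the iterate towards a target $y$ by steps of length about $\bar s$.

---

**Algorithm P$(y,\omega,\bar s)$** (Pursuit)

**Step 1.** Set $\rho=\|y-x\|$. If $\rho\le16\bar s/\sigma$, stop with outcome *near*.

**Step 2.** Let $\alpha$ be the first of $\omega,\omega/2,\omega/4,\dots$ with $s(\alpha)\le\bar s$. If $\alpha=\omega$, stop with outcome *flat*, $v=T_\omega(x)$ and $G=(x-v)/\omega$.

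**Step 3.** Compute the step $p=T_\alpha(x+e)$ steered towards $\nu=(y-x)/\rho$. If $\nu^T(p-x)\ge\sigma s(\alpha)/2$, move to $p$ and return to Step 1. Otherwise stop with outcome *blocked*, $v=p$ and $G=(x+e-p)/\alpha$.

*Variant used when $\psi=0$.* In Step 2, stop with outcome *flat* if $g=0$, and otherwise take $\alpha=\sigma\rho/(16\|g\|)$. In both outcomes *flat* and *blocked*, return $v=x$ and $G=g$.

---

We always have either $\bar s>0$ or $x=y$, so Step 2 is well defined by Lemma 2.1.

The second procedure is recursive. It depends on integers $J\ge1$ and $Q_1,\dots,Q_J\ge2$, to be chosen later. Let $\tau_0=0$ and $\tau_t=\frac12\big(1+\sqrt{1+4\tau_{t-1}^2}\big)$. Then $\tau_1=1$, $\tau_t^2-\tau_t=\tau_{t-1}^2$ and $t/2\le\tau_t\le t$. Define

$$\omega_0=\frac{\sigma^2}{768},\qquad \omega_j=\frac{\tau_{Q_j}^2}{3}\,\omega_{j-1},\qquad K_0=\frac{100}{\sigma},\qquad K_j=112(K_{j-1}+Q_j),\qquad \epsilon_j=\frac1{Q_j^{3/2}K_j}.$$

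Level $j$ returns a certificate of weight $\omega_j$, and all its merges are taken with $\omega=\omega_j$.

---

**Algorithm L$_j(y,\epsilon)$** (Level $j$)

**Step 1.** Set $\ell=\|x-y\|$. Run P$(y,\omega_j,\bar s)$ with $\bar s=\epsilon^2\ell/(16\sqrt{1+\omega_j})$.

**Step 2.** Choose a weight $a$ according to the outcome:

- *near*: $a=0$, with $v=x$ and $G=0$;
- *flat*: $a=\omega_j$;
- *blocked*: $a=\min\{\omega_j,\ \sigma\rho/(8\|G\|)\}$.

Put $\mathcal C=(v,y-aG)$, with weight $a$. If $a=\omega_j$, return $\mathcal C$.

**Step 3.** If $j=0$, compute $p=T_{3\omega_0}(y)$. Return the merge of $\mathcal C$ and $(p,p)$, the latter with weight $3\omega_0$.

**Step 4.** If $j\ge1$, set $v_0=x$ and $z_0=y$. For $t=1,\dots,Q_j$, compute

$$y_t=v_{t-1}+\frac{z_{t-1}-v_{t-1}}{\tau_t},\qquad (v_t,\hat z_t)=\mathrm L_{j-1}(y_t,\epsilon_j),\qquad z_t=z_{t-1}+\tau_t(\hat z_t-y_t),$$

and give $(v_t,z_t)$ the weight $\tau_t^2\omega_{j-1}$.

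**Step 5.** Let $t^*\in\{1,\dots,Q_j\}$ maximize $\|z_t-y\|$. Return the merge of $\mathcal C$, the half of $(v_{t^*},z_{t^*})$, and $(v_{Q_j},z_{Q_j})$.

---

The first component of a certificate need not be an iterate. One more pursuit transfers its objective value to the iterate.

---

**Algorithm S** (Steered SGP)

**Step 1.** Starting from $x=x^{(0)}\in\Omega$, compute $(\bar v,\bar z)=\mathrm L_J(x^{(0)},1)$.

**Step 2.** Run P$(\bar v,\omega_J,\bar s)$ with $\bar s=\|x-\bar v\|/(2K_J^2\sqrt{1+\omega_J})$.

**Step 3.** If the outcome is *near*, move to $T_1(x)$. Otherwise move to $v$, unless $v=x$.

**Step 4.** Keep moving to $T_1(x)$ until $k$ moves have been made in total.

---

The method needs no function values, and it uses the gradient only at the current iterate.

### 2.3. A convergence rate analysis

We begin with the cost and the possible outcomes of a pursuit.

**Lemma 2.4** *Suppose Algorithm P starts at distance $\ell\ge\bar s$ from $y$. If $\ell=0$ it makes no move. Otherwise the distance to $y$ never increases, and the number of moves is at most $8\ell/(\sigma\bar s)$, or at most $1+64\sigma^{-2}\log(\ell/\bar s)$ for the variant.*

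*In the outcomes* flat *and* blocked*, the point $v$ is either $x$ or an admissible step from $x$, and*

$$\|v-x\|\le2\bar s,\qquad G\in\partial_{2\bar s^2}F(v).$$

*Moreover,*

$$\text{flat:}\quad\|G\|\le\bar s/\omega;\qquad\qquad \text{blocked:}\quad G\ne0,\quad G^T(y-v)\ge\tfrac\sigma8\|G\|\rho .$$

*Proof.* Consider Step 3, and write $s=s(\alpha)$ and $h=p-x-e$. In the main version, Lemma 2.1 gives $\bar s/2<s\le\bar s<\sigma\rho/16$. In the variant, $s=\sigma\rho/16$. In both cases $\|p-x\|\le2s$ and $\|h\|\le2s$.

If the move is made, then

$$\|y-p\|^2\le\rho^2-\sigma s\rho+4s^2\le\rho^2-\tfrac34\sigma s\rho .$$

Hence the distance decreases by at least $\sigma s/4$. This is at least $\sigma\bar s/8$ in the main version and equals $\sigma^2\rho/64$ in the variant. Both counts follow.

If the move is rejected, then $\nu^Th=\nu^T(p-x)-\nu^Te<-\sigma s/2$. Thus $h\neq0$, and

$$-h^T(y-p)\ge\tfrac12\sigma s\rho-4s^2\ge\tfrac14\sigma s\rho\ge\tfrac\sigma8\|h\|\rho .$$

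Dividing by $\alpha$ gives the inequality for the outcome *blocked*. In the variant, $h=-\alpha g$, and we obtain $g^T(y-x)>\frac\sigma2\|g\|\rho$ directly.

The remaining claims follow from the definitions and part 3 of Lemma 2.1. In the variant, $g$ is an exact subgradient of $F$ at $x$. $\square$

The next lemma is the core of the analysis. Each level incurs an error proportional to the square of its initial distance from the target. It also produces a negative term that controls the displacements it creates.

**Lemma 2.5** *Let $0<\epsilon\le1$. Suppose that $\mathrm L_j(y,\epsilon)$ is called with the iterate at distance $\ell$ from $y$, and that it returns $(\bar v,\bar z)$ with the iterate at $x'$. Then there is $r\ge0$ such that $(\bar v,\bar z)$ is a certificate with centre $y$, weight $\omega_j$ and defect $\epsilon^2\ell^2-r^2$, and*

$$\|\bar v-y\|\le\ell+K_jr,\qquad\|x'-\bar v\|\le K_jr. \tag{7}$$

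*Proof.* We use induction on $j$. Let $\rho\le\ell$ be the distance to $y$ after Step 1. By Lemmas 2.3 and 2.4, the pair $\mathcal C$ is a certificate of weight $a$. Its defect is

- $0$ in the outcome *near*;
- $2\omega_j\bar s^2+\bar s(\rho+2\bar s)+\frac12\bar s^2$ in the outcome *flat*;
- $2\omega_j\bar s^2-\frac1{16}a\|G\|\sigma\rho$ in the outcome *blocked*.

*Case a: the procedure returns in Step 2.* The defect is at most

$$\tfrac52(1+\omega_j)\bar s^2+\bar s\ell\le\tfrac12\epsilon^2\ell^2.$$

Take $r=\epsilon\ell/2$. Since $\|v-x\|\le2\bar s\le r$, the bounds (7) hold.

In the remaining cases $a<\omega_j$, and

$$\mathcal C\text{ has defect }\ \epsilon^2\ell^2-\frac{\sigma^2\rho^2}{128},\qquad\|v-y\|\le2\rho. \tag{8}$$

For the outcome *near*, this holds because $\sigma\rho\le16\bar s\le\epsilon\ell$. For the outcome *blocked*, it holds because $a\|G\|=\sigma\rho/8$ and $\bar s<\sigma\rho/16$.

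*Case b: $a<\omega_j$ and $j=0$.* Put $\alpha=3\omega_0=\sigma^2/256$ and $M=\|p-y\|$. Part 3 of Lemma 2.1, with $e=y-x$, gives $(y-p)/\alpha\in\partial_\eta F(p)$ with $\eta=\rho^2+M^2$. By Lemma 2.3, $(p,p)$ is a certificate of weight $\alpha$ and defect

$$\alpha(\rho^2+M^2)-\tfrac12M^2\le\frac{\sigma^2\rho^2}{256}-\frac{M^2}4 .$$

The merge has $\mu\in[\frac14,\frac13]$. By (8), its defect is $\epsilon^2\ell^2-r^2$ with

$$r^2=\frac{\sigma^2\rho^2}{1024}+\frac{M^2}{16}.$$

Both distances in (7) are at most $3\rho+M\le(96/\sigma+4)r\le K_0r$.

*Case c: $a<\omega_j$ and $j\ge1$.* Write $Q=Q_j$ and $K=K_{j-1}$. Let $\ell_t$ and $r_t$ be the quantities associated with the $t$-th inner call by the induction hypothesis, and put $r_0=0$.

Fix $u\in\Omega$. Evaluate the certificate of that call at $u_t=v_{t-1}+(u-v_{t-1})/\tau_t\in\Omega$, and multiply by $\tau_t^2$. We have

$$\tau_t(y_t-u_t)=z_{t-1}-u,\qquad\tau_t(\hat z_t-u_t)=z_t-u .$$

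Convexity of $F$ and the identity $\tau_t^2-\tau_t=\tau_{t-1}^2$ then give

$$\mathcal E_t\le\mathcal E_{t-1}+\tau_t^2(\epsilon_j^2\ell_t^2-r_t^2),\qquad
\mathcal E_t:=\omega_{j-1}\tau_t^2\big(F(v_t)-F(u)\big)+\tfrac12\|z_t-u\|^2 .$$

Thus $(v_t,z_t)$ is a certificate with centre $y$, weight $\tau_t^2\omega_{j-1}$ and defect

$$\sum_{i\le t}\tau_i^2(\epsilon_j^2\ell_i^2-r_i^2). \tag{9}$$

We next bound the displacements. Set

$$M=\max_t\|z_t-y\|,\qquad S^2=\sum_{t=1}^Q\tau_t^2r_t^2,\qquad X=\rho+2QM+6KS,\qquad b_t=\|v_t-y\|.$$

When the $t$-th call begins, the iterate is within $Kr_{t-1}$ of $v_{t-1}$. Therefore

$$\ell_t\le Kr_{t-1}+\frac{b_{t-1}+M}{\tau_t},\qquad 
\|y_t-y\|\le\Big(1-\frac1{\tau_t}\Big)b_{t-1}+\frac M{\tau_t}.$$

Combining these with $\|v_t-y_t\|\le\ell_t+Kr_t$ yields

$$b_t\le b_{t-1}+2M+K(r_{t-1}+r_t).$$

Now $b_0=\rho$, and $\sum r_t\le S\big(\sum\tau_t^{-2}\big)^{1/2}\le3S$. It follows that

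$$b_t\le X,\qquad\ell_t\le2X,\qquad\|x'-y\|\le2X. \tag{10}$$

In particular, the positive terms in (9) add up to at most $P=4Q^3\epsilon_j^2X^2$.

The three certificates merged in Step 5 have total weight in $[3\omega_j,6\omega_j]$, so $\mu\in[\frac16,\frac13]$. The half of $(v_{t^*},z_{t^*})$ has defect $P/2-M^2/8$, and $(v_Q,z_Q)$ has defect $P-S^2$. Together with (8), the three defects sum to

$$\epsilon^2\ell^2+\tfrac32P-Z^2,\qquad Z^2:=\frac{\sigma^2\rho^2}{128}+\frac{M^2}8+S^2 .$$

Since $K\ge100/\sigma$,

$$X\le\Big(\frac{12}\sigma+6Q+6K\Big)Z\le7(K+Q)Z .$$

The definition of $\epsilon_j$ now gives $\frac32P\le294\,Z^2/112^2\le Z^2/2$. Hence the merge has defect $\epsilon^2\ell^2-r^2$ with $r=Z/4$.

Finally, $\bar v$ is a convex combination of points within $2X$ of $y$. By (10), both distances in (7) are at most $4X\le112(K+Q)r=K_jr$. $\square$

**Lemma 2.6** *After Step 3 of Algorithm S, and throughout Step 4,*

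$$F(x)-F(u)\le\frac{\|x^{(0)}-u\|^2}{2\omega_J}\qquad\text{for all }u\in\Omega.$$

*Proof.* Write $\omega=\omega_J$ and $K=K_J$. The call in Step 1 has $\ell=0$, so Lemma 2.5 gives

$$\omega\big(F(\bar v)-F(u)\big)\le\tfrac12\|x^{(0)}-u\|^2-r^2 .$$

It also shows that the pursuit in Step 2 starts at a distance $\ell'\le Kr$ from $\bar v$. It suffices to prove that the point reached in Step 3 has value at most $F(\bar v)+r^2/\omega$.

In the outcome *near*, we have $\rho\le K\bar s$. Part 4 of Lemma 2.1 bounds the excess over $F(\bar v)$ by $\frac12K^2\bar s^2\le r^2/\omega$.

In the other two outcomes, Lemma 2.4 gives

$$F(v)-F(\bar v)\le2\bar s^2+\frac{\bar s(\ell'+2\bar s)}{\omega}\le\frac{r^2}{2K^2\omega}+\frac{r^2}{2\omega}\le\frac{r^2}\omega .$$

The moves in Step 4 do not increase $F$, by part 4 of Lemma 2.1 with $u=x$. $\square$

It remains to count the moves and choose the levels.

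**Theorem 2.1** *Assume (2), let $x^{(0)}\in\Omega$ and $k\ge2$, and let $\mathcal S$ have steering constant $\sigma$. There is a rule for choosing $\alpha_i>0$ and $D_i\in\mathcal S$ in (3), using $\Lambda$, $k$, $\psi$ and the gradients at the iterates only, such that*

$$F(x^{(k)})-F(u)\le\frac{\Lambda\|x^{(0)}-u\|^2}{\sigma^8k^2}\,\vartheta(k)\qquad\text{for all }u\in\Omega.$$

*Here $\vartheta(k)=e^{C\sqrt{\log k}}$ in general and $\vartheta(k)=C^{\log^*k}$ if $\psi=0$, with $C$ an absolute constant. In particular, (4) holds with scalings in $\mathcal R_\delta$.*

*Proof.* All constants below are absolute. Put $\Pi_0=1$ and $\Pi_j=Q_1\cdots Q_j$. Level $j$ is called at most $\Pi_J/\Pi_j$ times, and the pursuit at level $J$ makes no move. Also,

$$\frac{\sigma^2\Pi_j^2}{768\cdot12^j}\le\omega_j\le\Pi_j^2. \tag{11}$$

Let $n$ be the number of moves in Steps 1–3 of Algorithm S. By Lemma 2.6, we need $n\le k$ together with a suitable lower bound on $\omega_J$.

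*Case a: general $\psi$.* Take all $Q_j$ equal to $Q$. Since $K_j+2Q\le112(K_{j-1}+2Q)$, we have $K_J\le102\cdot112^JQ/\sigma$. By Lemma 2.4, a pursuit at level $j<J$ makes at most

$$\frac{128\sqrt{1+\omega_j}}{\sigma\epsilon_{j+1}^2}\le\frac{182\,Q^{j+3}K_J^2}{\sigma}$$

moves. The final pursuit makes at most $23K_J^2Q^J/\sigma$ moves. Hence

$$n\le C_1^JQ^{J+5}\sigma^{-3}$$

for some $C_1\ge1$. Choose

$$J=\big\lceil\sqrt{\log k}\,\big\rceil,\qquad Q=\Big\lfloor\big(\sigma^3k/C_1^J\big)^{1/(J+5)}\Big\rfloor .$$

Suppose that $Q\ge2$. Then $n\le k$, and $Q^5\le e^{5\sqrt{\log k}}$, so

$$Q^J\ge2^{-J-5}C_1^{-J}\sigma^3k\,e^{-5\sqrt{\log k}}.$$

By (11), $\omega_J\ge\sigma^8k^2e^{-C\sqrt{\log k}}$, as required.

If $Q<2$, then $\sigma^3k\le2^{J+5}C_1^J$, and we use only the steps $T_1$. For $C$ large enough, the asserted bound then follows from part 4 of Lemma 2.1.

*Case b: $\psi=0$.* Consider any sequence with $Q_1=2$ and $2\le Q_{j+1}\le2^{Q_j}$. Then

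$$K_j\le\frac{100\cdot112^j\,\Pi_j}\sigma,\qquad \log_2\Pi_{j+1}\le1+Q_1+\dots+Q_j\le1+\Pi_j,\qquad j+1\le\Pi_j .$$

For a pursuit at level $j<J$, these bounds give

$$\log(\ell/\bar s)=O\big(j+1+\log\Pi_{j+1}+\log(1/\sigma)\big)=O(\Pi_j/\sigma).$$

By Lemma 2.4, each level therefore contributes $O(\sigma^{-3}\Pi_J)$ moves in total. The same bound holds for the final pursuit. Thus $n\le C_2J\sigma^{-3}\Pi_J$ for some $C_2\ge1$.

Put $B=\sigma^3k/\big(C_2(1+\log^*k)\big)$. If $B<2$, we again use only the steps $T_1$.

Otherwise take the terms $2,4,16,\dots$, given by $Q_{j+1}=2^{Q_j}$, for as long as their product is at most $B$. Append the integer part of the remaining quotient if it is at least $2$. This gives an admissible sequence with

$$B/2\le\Pi_J\le B,\qquad J\le1+\log^*k .$$

Hence $n\le k$, and (11) gives $\omega_J\ge\sigma^8k^2C^{-\log^*k}$.

The last assertion follows from Lemma 2.2, after enlarging $C$. $\square$

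For any $L>1$, the choice $\delta=\min\{1/2,1-1/L\}$ gives $\mathcal R_\delta\subset\mathcal D_L$. The theorem therefore applies to every threshold allowed in [1], and the exponent $2$ cannot be improved in high dimension [3].

Restarting gives the corresponding linear rate. Suppose that $F$ has a nonempty set $X_*$ of minimizers and that, for a known $\kappa\ge2$,

$$F(x)-\min F\ge\frac{\Lambda}{2\kappa}\operatorname{dist}(x,X_*)^2 .$$

For fixed $\delta$, a run of $\kappa^{1/2+o(1)}$ iterations halves the objective error. Relative error $\varepsilon\le1/2$ is thus reached in $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ iterations.

## 3. The method for image deblurring

Let $A$ be a nonnegative blurring matrix, $b\ge0$ the data and $bg>0$ the background. For Poisson noise, the data-fidelity function is, up to a constant,

$$f(x)=\sum_i\big((Ax)_i+bg-b_i\log((Ax)_i+bg)\big).$$

Its Hessian is $A^T\operatorname{diag}\big(b_i/((Ax)_i+bg)^2\big)A$. Hence (2) holds on the nonnegative orthant with $\Lambda=\|b\|_\infty\|A\|^2/bg^2$. Theorem 2.1 covers both problems in [1], with and without flux conservation. It also covers their versions with a convex penalty, which can be included in $\psi$.

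### 3.1. Compute the step

With scalings in $\mathcal R_\delta$, the matrix $D_i$ never has to be formed. By the proof of Lemma 2.2, a steered step is

$$T_\alpha\big(x+\tfrac\delta2s(\alpha)\nu\big).$$

For the two problems in [1], this is a Euclidean projection onto the orthant or a simplex, which takes linear time.

The number $k$ counts iterations, and therefore gradient evaluations. The halving in Algorithm P requires additional projections, which are not counted, but no additional products with $A$. The recursion stores $O(J)$ vectors.

### 3.2. Make the scaling diagonal

A diagonal scaling cannot steer an unconstrained step towards a vector whose support is disjoint from that of the gradient. This obstruction disappears in suitable redundant coordinates.

Let $W\in\mathbb R^{m\times N}$ satisfy $W^TW=I$. We say that $W$ has *overlap* $\chi\in(0,1]$ if

$$\sum_{i=1}^m|(Wp)_i|\,|(Wq)_i|\ge\chi\|p\|\,\|q\|\qquad\text{for all }p,q\in\mathbb R^N .$$

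**Lemma 3.1** *If $W$ has overlap $\chi$ and $0<\delta\le1/2$, then*

$$\{W^T\Delta W:\ \Delta\text{ diagonal},\ \|\Delta-I\|\le\delta\}$$

*has steering constant $\chi^2\delta/4$.*

*Proof.* Put $\delta'=\chi\delta/2$, $d=T_\alpha(x)-x$ and $s=\|d\|$. Let

$$E=\delta'\,W^T\operatorname{diag}\big(\operatorname{sign}((Wd)_i(W\nu)_i)\big)W .$$

Then $\|E\|\le\delta'$ and $\nu^TEd\ge\delta'\chi s$.

Let $p$ be the step (3) with $D=I+E$, and put $h=D^{-1}(p-x)$ and $e=Eh$. By (6), $p=T_\alpha(x+e)$, so Lemma 2.1 gives $\|h-d\|\le\|e\|$. Thus $\|e\|\le\delta'(s+\|e\|)$, whence $\|e\|\le2\delta's\le\chi s/2$. Finally,

$$\nu^Te\ge\delta'\chi s-\delta'\|e\|\ge\tfrac12\delta'\chi s=\tfrac14\chi^2\delta s .\qquad\square$$

Gaussian matrices provide such coordinates. The following net argument is standard in phase retrieval; compare [19].

**Lemma 3.2** *Let $m\ge100N$, and let $\Gamma\in\mathbb R^{m\times N}$ have independent standard normal entries. With probability at least $1-2e^{-m/50}$, the matrix $W=\Gamma(\Gamma^T\Gamma)^{-1/2}$ has overlap $1/1600$.*

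*Proof.* The matrix $\Gamma$ has full column rank almost surely. We use the bound $\Pr(\|\Gamma\|>\sqrt m+\sqrt N+t)\le e^{-t^2/2}$ [20]. It gives $\|\Gamma\|\le2\sqrt m$, except with probability $e^{-m/8}$.

Put $H(p,q)=\sum_i|(\Gamma p)_i||(\Gamma q)_i|$. For fixed unit vectors $p$ and $q$, both factors in a given term are at least $1/10$ with probability at least $0.84$. By Hoeffding's inequality, $H(p,q)\ge m/200$, except with probability $e^{-m/5}$.

The unit sphere has a $1/3200$-net with at most $6401^N$ points. The preceding bound holds for all pairs in this net, except with probability $6401^{2N}e^{-m/5}\le e^{-m/50}$.

When $\|\Gamma\|\le2\sqrt m$, the function $H$ is $4m$-Lipschitz in each unit vector. Hence $H\ge m/400$ for all pairs of unit vectors. The claim follows from $\|(\Gamma^T\Gamma)^{-1/2}p\|\ge\|p\|/(2\sqrt m)$. $\square$

**Theorem 3.1** *For every $N$ there is a matrix $W\in\mathbb R^{100N\times N}$ with $W^TW=I$ and the following property. For every problem (1) satisfying (2), every feasible starting point, every $k\ge2$ and every $\delta\in(0,1/2]$, the iteration (3) applied to*

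$$\widetilde F(w)=f(W^Tw)+\psi(W^Tw)$$

*attains the bound (4) for $\widetilde F$ with diagonal scalings whose entries lie in $[1-\delta,1+\delta]$.*

*Proof.* Take $W$ from Lemma 3.2. For a positive diagonal matrix $\Delta$,

$$\min\{\|\xi\|^2_{\Delta^{-1}}:\ W^T\xi=d\}=\|d\|^2_{(W^T\Delta W)^{-1}} .$$

Thus a step (3) for $\widetilde F$ with scaling $\Delta$ induces on $x=W^Tw$ the step (3) for $F$ with scaling $W^T\Delta W$. Apply Lemma 3.1 and Theorem 2.1, and note that $W^T$ is nonexpansive. The absolute factor $(4/\chi^2)^8$ is absorbed into $\vartheta(k)$. $\square$

When $\psi=0$, this is gradient descent in the variable $w$ with one positive steplength per coordinate. At each iteration, these steplengths agree to within a factor $(1+\delta)/(1-\delta)$.

### 3.3. Enlarge the steplength range

In [1], the steplengths are bounded by a fixed $\alpha_{\max}$. No rule can accelerate under that restriction. Take

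$$\Omega=[0,1],\qquad x^{(0)}=1,\qquad f(x)=\frac{x}{2kL\alpha_{\max}}.$$

Every step with scaling in $\mathcal D_L$ has length at most $1/(2k)$, with or without backtracking. The error after $k$ steps is therefore at least $1/(4kL\alpha_{\max})$. For fixed $L$, a rate $k^{-2+o(1)}$ thus requires steplengths of size at least $k^{1-o(1)}/\Lambda$. With the main version of Algorithm P, our steplengths are at most $k^2/\Lambda$.

## 4. Conclusions

For smooth convex problems with arbitrary convex constraints, the choice of steplengths and scalings alone brings the iteration (3) within a subpolynomial factor of the optimal rate. The scalings may be arbitrarily close to the identity, and they may be diagonal after a fixed overparametrization. The known barrier for predetermined steplengths therefore does not survive an arbitrarily small adaptive change of metric.

This is a complexity result with large constants. We have made no numerical comparison, and we prove nothing about the particular updating rules of [1]. Three questions remain: whether the factor $\vartheta(k)$ can be removed, whether the rate is compatible with a nonmonotone line search of short memory, and what exponent diagonal scalings can attain in the original pixel coordinates.
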